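# COLUMN SCALING AND VALUE CONVERGENCE IN A GENERALIZED MARKOV DECISION PROCESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *Scaling the columns of an essentially Leontief program leaves its dual unchanged, but alters the set of vectors from which value iteration converges to the least dual solution. We determine the vectors that converge under every strict scaling and, when the dual is strictly feasible, those that converge under some scaling. For rational data both characterizations can be tested in polynomial time. Deciding whether one scaling serves two given vectors is NP-hard.*

**Résumé.** — *La mise à l'échelle des colonnes d'un programme essentiellement de Leontief ne change pas son dual, mais modifie l'ensemble des vecteurs à partir desquels l'itération sur les valeurs converge vers la plus petite solution duale. Nous déterminons les vecteurs qui convergent pour toute mise à l'échelle stricte et, si le dual est strictement réalisable, ceux qui convergent pour au moins une. Pour des données rationnelles, ces deux caractérisations se vérifient en temps polynomial. Décider si une même mise à l'échelle convient à deux vecteurs donnés est NP-difficile.*

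## 1. INTRODUCTION

Koehler [8, 9] solves a Leontief linear program by value iteration and studies the set $C$ of starting vectors that lead to the least element $v^*$ of the dual feasible set $D$. He shows that $C$ is convex and, in the irreducible case, determines when $C=R^m$. Two arbitrary choices precede the iteration in [9]: the columns are scaled, and each column with no positive element is assigned to a state. Neither choice affects $D$ or $v^*$, but $C$ depends on them. We ask how much of $C$ belongs to the linear program, and how much can be gained by choosing well.

Call the problem *regular* if all dual constraints can be satisfied strictly. Scalings are strict, meaning that the scaled positive elements are less than one. We prove the following.

1. For every problem, the intersection of the sets $C$ over all scalings is given by an exact formula, and its closure is a polyhedron (Theorem 3.5). For a regular irreducible problem this polyhedron consists of the vectors lying below a point of $D$ (Theorem 6.1).
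2. For a regular problem, some scaling converges from $v$ if and only if every subsolution below $v$ lies below $v^*$. These vectors form a union of $m!$ open polyhedra (Theorem 4.4), and fewer convex sets do not always suffice (Proposition 5.1). Nothing is lost by giving all non-positive columns to one suitably chosen state. Without regularity we determine the union only up to its boundary.
3. For a regular rational problem, a scaling that works for one given vector can be found in polynomial time if there is one. For two vectors the question is NP-hard (Corollary 4.5, Theorem 5.2).

The closest earlier results known to us give sufficient conditions. Bertsekas [3] proves convergence of asynchronous dynamic programming on suitable order intervals. Feyzmahdavian, Besselink and Johansson [6] show that asymptotic stability of a monotone differential system survives a rescaling of its components, and they exhibit boxes inside the region of attraction. Lemma 3.2 below is an estimate of this kind. Our main contributions are two constructions showing that the natural bounds are attained by *constant* scalings. Lemma 3.3 turns a Farkas certificate into a scaling that fails, and Lemma 4.2 turns an ordering of the states into a scaling that succeeds.

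We keep the notation of [9] where possible. Standard facts on linear inequalities and their complexity are in [10].

## 2. PROBLEM STATEMENT

The program is

$$\text{Max } c'x\quad\text{subject to}\quad Bx=b,\ x\ge 0. \tag{2.1}$$

Here $b\ge0$ and the $m\times n$ matrix $B$ is essentially Leontief: no column $B_j$ has two positive elements, and $Bx>0$ for some $x\ge0$. A strict inequality between vectors is strict in every component. We write $e$ for a vector of ones, $e_i$ for a unit vector, and $L(X)=\{v: v\le w\text{ for some }w\in X\}$. Throughout we make the standing assumption of [9].

**Assumption A**

The set $D=\{v:B'v\ge c\}$ is non-empty, and no element of $B$ exceeds one.

The states are $M=\{1,\dots,m\}$. The columns are partitioned into sets $A_i$, $i\in M$, so that $B_{ij}>0$ implies $j\in A_i$. A column listed under several states is treated as repeated. Put $A(N)=\bigcup_{i\in N}A_i$.

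We use the following result of [5, 11], as stated in [9, Section 2]. There is a choice $\delta^*$ of one column from each $A_i$ such that the non-negative matrix $I-(B^{\delta^*})'$ has spectral radius less than one and $v^*=[(B^{\delta^*})']^{-1}c^{\delta^*}$ lies in $D$. Consequently every principal submatrix of $B^{\delta^*}$ has a non-negative inverse, $v^*$ is the least element of $D$, and $(B^{\delta^*})'h=e$ for some $h>0$.

Let
$$g_j(v)=c_j-B_j'v,\qquad G_i(v)=\max_{j\in A_i}g_j(v).$$
A *scaling* is a vector $s>0$ with $s_jB_{ij}<1$ for all $i,j$. When $B_j$ and $c_j$ are multiplied by $s_j$, the operator of [9] becomes

$$\mathscr L_s(v)_i=v_i+\max_{j\in A_i}s_jg_j(v). \tag{2.2}$$

It is convex and isotone, and $\mathscr L_s(v)_i-v_i$ has the sign of $G_i(v)$. A *state scaling* has $s_j=\sigma_i\in(0,1)$ for all $j\in A_i$, so that $\mathscr L_s(v)_i=v_i+\sigma_iG_i(v)$. Write $v^t=\mathscr L_s^t(v)$, and define
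$$C_s=\{v:v^t\to v^*\},\qquad C_\cap=\bigcap_sC_s,\qquad C_\cup=\bigcup_sC_s.$$
The limiting case $s_jB_{ij}=1$, which [9] allows, is discussed at the end of Section 6.

Each $G_i$ is convex, vanishes at $v^*$, and satisfies

$$G_i(u)\le G_i(w)\quad\text{if } u\le w\text{ and }u_i=w_i. \tag{2.3}$$

As in [9, Proposition 2.5],

$$\liminf_t v^t\ge v^*\quad\text{for all } v\text{ and }s. \tag{2.4}$$

Indeed, using only the columns of $\delta^*$ gives $\mathscr L_s(v)-v^*\ge P(v-v^*)$ with $P\ge0$ and $Ph<h$.

Call $u$ a *subsolution* if $G(u)\ge0$, and let
$$E=\{v:\text{every subsolution }u\le v\text{ satisfies }u\le v^*\}.$$
This set does not depend on $s$. A subsolution $u\le v$ satisfies $u\le v^t$ for all $t$, so

$$C_\cup\subseteq E. \tag{2.5}$$

For $x\ge0$ in $R^n$ put $\bar x_i=\sum_{j\in A_i}x_j$. Then

$$\sum_i\bar x_iG_i(v)\ge c'x-(Bx)'v\quad\text{for all }v. \tag{2.6}$$

Call column $j$ *binding* if $g_j$ vanishes on all of $D$, and let $Z$ be the set of states that have a binding column. Fix $a\in D$ with $g_j(a)<0$ for every non-binding $j$. Then $a\ge v^*$, and $G_i(a)<0$ for $i\notin Z$.

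For a binding column $j$, duality gives $x\ge0$ with $Bx=-B_j$ and $c'x=-c_j$. Add $e_j$ to $x$ and sum over the binding columns. This gives $z\ge0$ with $Bz=0$ and $c'z=0$. Since $\sum_jz_jg_j(a)=0$, the vector $z$ is positive exactly on the binding columns. By (2.6),

$$\bar z_i>0\iff i\in Z,\qquad \sum_i\bar z_iG_i(v)\ge0\quad\text{for all }v. \tag{2.7}$$

The problem is regular exactly when $Z=\emptyset$. Equivalently, $D$ has a non-empty interior and $B_j=0$ implies $c_j<0$. Both conditions appear in [9, Theorem 4.4]. Any problem becomes regular when all the $c_j$ are lowered by an arbitrarily small amount.

A set $N\subseteq M$ is *closed* if the columns in $A(N)$ vanish in the rows outside $N$. For $i\in N$, both $G_i(v)$ and $\mathscr L_s(v)_i$ then depend only on $v_N$. The following comparison argument is standard for convex isotone maps; see [1] for their general theory.

**LEMMA 2.8:** *Let $N$ be closed, $T\subseteq N$ and $u,y,w\in R^N$. Suppose that $u\le w$, that $u\le y$ on $N\setminus T$, and that*
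$$G_i(u)\ge0,\quad G_i(y)\le0,\quad G_i(w)<0\qquad(i\in T).$$
*Then $u\le y$.*

*Proof:* Let $\theta\in[0,1]$ be least such that $u\le y^\theta:=(1-\theta)y+\theta w$. If $\theta>0$, some $i$ has $u_i=y_i^\theta$ and $w_i>y_i$. Then $u_i>y_i$, so $i\in T$. By (2.3) and convexity, $0\le G_i(u)\le G_i(y^\theta)\le\theta G_i(w)<0$, a contradiction. □

## 3. CONVERGENCE UNDER EVERY SCALING

In a reducible problem some constraints of $D$ have no bearing on convergence. We remove them by repeated use of the recession condition in [9, Proposition 3.1 (d)].

Start with $N_0=M$. Given $N_k$, look for $d\ge0$, $d\ne0$, supported in $N_k\setminus Z$, with $B_j'd\ge0$ for all $j\in A(N_k)$. If there is one, delete its support from $N_k$ to obtain $N_{k+1}$. Otherwise stop, and put $N=N_k$ and $Y=N\setminus Z$. Any choice of the vectors $d$ will do.

Every $N_k$ contains $Z$ and is closed. For closedness, note that a column in $A(N_{k+1})$ is non-positive on the support of $d$, so $B_j'd\ge0$ forces it to vanish there. Define

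$$\hat D=\{w:\ G_i(w)\le0\ (i\in N),\quad w_i=v_i^*\ (i\in Z)\}. \tag{3.1}$$

This is a polyhedron containing $v^*$.

**LEMMA 3.2:** *If $w\in\hat D$, $0<\theta\le1$ and $v\le(1-\theta)w+\theta v^*$ on $N$, then $v\in C_\cap$.*

*Proof:* Fix $s$. We use the following observation twice.

(∗) Let $N'$ be closed and $T\subseteq N'$. Suppose that $v^t\to v^*$ on $N'\setminus T$, and that $v^t\le\tilde w$ on $N'$ for large $t$, where $G_i(\tilde w)<0$ for $i\in T$. Then $v^t\to v^*$ on $N'$.

To prove it, let $u=\limsup v^t$ on $N'$. By (2.4), $v^*\le u\le\tilde w$. Isotonicity and continuity give $u\le\mathscr L_s(u)$ on $N'$. Lemma 2.8 with $y=v^*$ gives $u\le v^*$, and (2.4) completes the argument.

The vector $y=(1-\theta)w+\theta v^*$ lies in $\hat D$, so $v^t\le y$ on $N$ for all $t$. Since $y=v^*$ on $Z$, (2.4) gives convergence on $Z$. Now (∗), with $T=Y$ and $\tilde w=(1-\theta)w+\theta a$, gives convergence on $N$.

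Suppose that convergence is known on $N_{k+1}$. Let $d$ be the vector used to pass from $N_k$ to $N_{k+1}$, and let $T$ be its support. As $T\cap Z=\emptyset$, there is $\eta>0$ with $G_i(a+\eta e)<0$ for $i\in T$. Choose $t_0$ so that $v^t\le a+\eta e$ on $N_{k+1}$ for $t\ge t_0$. Then choose $\lambda\ge0$ so that $v^{t_0}\le\tilde w:=a+\eta e+\lambda d$ on $T$.

For $i\in T$ we have $G_i(\tilde w)\le G_i(a+\eta e)<0$. By induction on $t$, $v^t\le\tilde w$ on $N_k$ for all $t\ge t_0$. Hence (∗) gives convergence on $N_k$. Repeating this step, we reach $N_0=M$. □

The next proof uses Farkas' lemma to find an affine function that is positive at $v$. It then chooses the scaling so that this function grows along the iteration.

**LEMMA 3.3:** *If $v\notin L(\hat D)$, then $v\notin C_s$ for some state scaling $s$.*

*Proof:* Replace $v$ by $v-v^*$ and $c$ by $c-B'v^*$. Thus $v^*=0$ and $c^{\delta^*}=0$. For any state scaling, (2.7) shows that
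$$\varphi(y)=\sum_i\frac{\bar z_i}{\sigma_i}\,y_i$$
is non-decreasing along the iteration. If $v_l>0$ for some $l\in Z$, take $\sigma_l$ so small that $\varphi(v)>0$. Then $v^t\not\to0$.

We may therefore assume $v_Z\le0$. Since $v\notin L(\hat D)$ and $N$ is closed, the system
$$B_j'w\ge c_j\ \ (j\in A(N)),\qquad w_Z=0,\qquad w_Y\ge v_Y$$
has no solution. By Farkas' lemma there is $x\ge0$, supported in $A(N)$, with $(Bx)_Y\le0$ and

$$c'x-(Bx)_Y'v_Y>0. \tag{3.4}$$

We modify $x$ in three steps. Each preserves (3.4) and the gains of the earlier steps.

- The stopping rule for $N$ and Ville's theorem of the alternative give $x^0\ge0$, supported in $A(N)$, with $(Bx^0)_Y<0$. Adding a small multiple of $x^0$ makes $(Bx)_Y<0$.
- Adding a small positive number to every $x_j$, $j\in A(N)$, makes $\bar x_i>0$ for all $i\in N$.
- The principal submatrix of $B^{\delta^*}$ on $N$ has a non-negative inverse. So there is $x^1\ge0$, supported in the columns of $\delta^*$ in $A(N)$, with $(Bx^1)_Z=e$ and $(Bx^1)_Y=0$. It has $c'x^1=0$. Adding a large multiple of $x^1$ makes $(Bx)_Z>0$.

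For large $\kappa$ define $r_i=0$ outside $N$, and
$$r_i=-(Bx)_i\quad(i\in Y),\qquad r_i=\frac{\bar x_i\,(Bx)_i}{\kappa\bar z_i-\bar x_i}\quad(i\in Z).$$
Then $r_N>0$, and $r_Z\to0$ as $\kappa\to\infty$. By (3.4) we can fix $\kappa$ so that the function $\psi(y)=c'x+r'y$ is positive at $v$.

Take $\sigma_i=\mu\bar x_i/r_i$ for $i\in N$, with $\mu>0$ so small that these numbers are less than one, and take $\sigma_i=1/2$ elsewhere. For every $i$,
$$r_i+(Bx)_i=\kappa\mu\,\bar z_i/\sigma_i.$$
Indeed, both sides vanish outside $Z$ and equal $\kappa\bar z_ir_i/\bar x_i$ on $Z$. Hence (2.6) gives, for all $y$,
$$\psi(\mathscr L_s(y))-\psi(y)=\mu\sum_i\bar x_iG_i(y)\ge\mu\,\psi(y)-\kappa\mu^2\varphi(y).$$

Suppose that $v^t\to0$. The non-decreasing sequence $\varphi(v^t)$ tends to zero, so it is non-positive. Therefore $\psi(v^t)\ge(1+\mu)^t\psi(v)\to\infty$, a contradiction. □

**THEOREM 3.5:** *$C_\cap=L(\hat D)\cap E$. This set contains the interior of the polyhedron $L(\hat D)$, so its closure is $L(\hat D)$.*

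*Proof:* An interior point $v$ of $L(\hat D)$ satisfies $v<w$ for some $w\in\hat D$, so Lemma 3.2 applies with small $\theta$. Lemma 3.3 and (2.5) give $C_\cap\subseteq L(\hat D)\cap E$.

For the converse, let $v\in E$ and $v\le w\in\hat D$, and fix $s$. Then $v^t\le w$ on $N$ for all $t$. Put $T_t=\{i\in N:v_i^t=w_i\}$. Each affine function in (2.2) has a positive coefficient $1-s_jB_{ij}$ on $v_i$, so $T_{t+1}\subseteq T_t$. Choose $t$ with $T_{t+1}=T_t=:T$.

For each $i\in T$ we have $v_i^{t+1}=v_i^t$, so some $j\in A_i$ has $g_j(v^t)=0$. For this column,
$$0\ge g_j(w)=\sum_{l\in N\setminus T}(-B_{lj})(w_l-v_l^t).$$
Every term is non-negative. Hence $g_j(w)=0$ and $B_j$ vanishes outside $T$.

Let $u=w$ on $T$ and $u=v^*-\lambda h$ elsewhere. Since $w=v$ on $T$, we have $v^*-\lambda h\le u\le v$ for large $\lambda>0$. The columns just found give $G_i(u)\ge0$ for $i\in T$. For $i\notin T$, (2.3) gives $G_i(u)\ge G_i(v^*-\lambda h)\ge\lambda$. Thus $u$ is a subsolution below $v$, and so $w\le v^*$ on $T$.

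On $N\setminus T$ we have $v^t<w$. It follows that $v^t\le(1-\theta)w+\theta v^*$ on $N$ for small $\theta>0$. By Lemma 3.2, $v^t\in C_s$, and hence $v\in C_s$. □

## 4. CONVERGENCE UNDER SOME SCALING

Let $\pi=(i_1,\dots,i_m)$ be an ordering of the states. Given $v$ and $k$, consider the strict linear system in $w^k$

$$G_{i_l}(w^k)<0\quad(l\le k),\qquad w^k_{i_l}>v_{i_l}\quad(l\ge k). \tag{4.1}$$

Let $K_\pi$ be the set of $v$ for which (4.1) is solvable for each $k=1,\dots,m$. By Fourier–Motzkin elimination, $K_\pi$ is an open polyhedron, that is, a finite intersection of open half-spaces.

For $0<\varepsilon<1$ let $s(\pi,\varepsilon)$ be the state scaling with $\sigma_{i_k}=\varepsilon^k$. Under it each state moves much faster than those that follow it in $\pi$.

**LEMMA 4.2:** *Let $0\le p\le m$. Suppose that (4.1) is solvable for $k=1,\dots,p$ and that $v_{i_l}<v_{i_l}^*$ for $l>p$. Then $v\in C_{s(\pi,\varepsilon)}$ for all sufficiently small $\varepsilon$. In particular, this holds if $v\in K_\pi$.*

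*Proof:* Number the states so that $i_l=l$. Put $w^0=v$ and $w^{p+1}=v^*$. Choose $\eta>0$ with $w_i^k\ge v_i+k\eta$ whenever $1\le k\le p+1$ and $i\ge k$. For $1\le k\le p$ and $i>k$, lower $w_i^k$ to $v_i+k\eta$. By (2.3) this preserves (4.1).

There are now constants $0<\gamma\le\Gamma$ such that, for $0\le k\le p$,
$$G_i(w^k)\le-\gamma\quad(i\le k),\qquad w_i^{k+1}-w_i^k\ge\gamma\quad(i>k),$$
and all the numbers $|G_i(w^k)|$ and $|w_i^{k+1}-w_i^k|$ are at most $\Gamma$. Let $\varepsilon<(\gamma/\Gamma)^2$ and $\mu_k=\varepsilon^{k+1/2}$. Then
$$\varepsilon^iG_i(w^k)\le-\varepsilon^k\gamma\le-\mu_k\Gamma\le\mu_k(w_i^{k+1}-w_i^k)\qquad(i\le k),$$
$$\varepsilon^iG_i(w^k)\le\varepsilon^{k+1}\Gamma\le\mu_k\gamma\le\mu_k(w_i^{k+1}-w_i^k)\qquad(i>k).$$
For $s=s(\pi,\varepsilon)$ this says that
$$\mathscr L_s(w^k)\le(1-\mu_k)w^k+\mu_kw^{k+1}\qquad(0\le k\le p).$$
Also $\mathscr L_s(w^{p+1})=w^{p+1}$.

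Consider a Markov chain that starts at $0$, moves from $k\le p$ to $k+1$ with probability $\mu_k$, and otherwise stays where it is. Let $\alpha_k(t)$ be its distribution at time $t$. Convexity and isotonicity give, by induction, $v^t\le\sum_k\alpha_k(t)w^k$. The chain is absorbed at $p+1$, so the right side tends to $v^*$. Now apply (2.4). □

The following procedure finds a suitable ordering. It releases one state at a time, as in Chandrasekaran's algorithm for complementarity problems [4] and the strategy iteration of Auger, Coucheney and Strozecki [2, Lemma 5].

Put $I_0=\emptyset$, $Q_0=\{v\}$ and $u^0=v$. At step $k$, choose $i_k\notin I_{k-1}$ with $G_{i_k}(u^{k-1})<0$. Put $I_k=I_{k-1}\cup\{i_k\}$, and let $u^k$ minimize $e'u$ over
$$Q_k=\{u:\ G_i(u)\le0\ (i\in I_k),\quad u_i=v_i\ (i\notin I_k)\}.$$
Stop when no choice is possible. Let $p\le m$ be the number of steps made, and complete $i_1,\dots,i_p$ to an ordering $\pi$ in any way.

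**PROPOSITION 4.3:** *The procedure is well defined, (4.1) is solvable for $k\le p$, and $u^p$ is the greatest subsolution below $v$. Hence $v\in E$ if and only if $u^p\le v^*$.*

*Proof:* The polyhedron $Q_k$ contains $u^{k-1}$. It is bounded below, because the principal submatrix of $B^{\delta^*}$ on $I_k$ has a non-negative inverse. By (2.3) it is closed under componentwise minima. Thus $u^k$ exists and is its least element, and $u^k\le u^{k-1}$. Moreover $G_i(u^k)=0$ for $i\in I_k$, since otherwise $u_i^k$ could be lowered. Together with the stopping rule, this shows that $u^p$ is a subsolution below $v$.

Put $y^0=v$ and $y^k=(1-\theta_k)u^{k-1}+\theta_ky^{k-1}$. We claim that, for suitably small $\theta_k>0$,
$$y^k\in Q_{k-1}\cap Q_k,\qquad G_i(y^k)<0\quad(i\in I_k).$$
By induction both $u^{k-1}$ and $y^{k-1}$ lie in $Q_{k-1}$, and therefore so does $y^k$. Strict negativity holds on $I_{k-1}$ by convexity and at $i_k$ by continuity. Hence $y^k\in Q_k$ as well.

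Since $y^k=v$ outside $I_{k-1}$, adding a small positive multiple of $e$ to $y^k$ gives a solution of (4.1).

Finally, let $u\le v$ be a subsolution. If $u\le u^{k-1}$, then $u\le y^k$. Lemma 2.8, applied on $M$ with $T=I_k$, $y=u^k$ and $w=y^k$, gives $u\le u^k$. By induction $u\le u^p$. □

**THEOREM 4.4:** *For every problem, $\operatorname{int}E\subseteq C_\cup\subseteq E$. For a regular problem the following are equivalent:*

*(a) $v\in C_s$ for some scaling $s$;*

*(b) $v\in E$;*

*(c) $v\in K_\pi$ for some ordering $\pi$.*

*Proof:* (a) → (b) is (2.5), and (c) → (a) is Lemma 4.2.

(b) → (c): Run the procedure from $v$. Then (4.1) is solvable for $k\le p$, and $v_i=u_i^p\le v_i^*\le a_i$ for $i\notin I_p$. By regularity $G(a)<0$. So $a+\eta e$, with small $\eta>0$, solves (4.1) for every $k>p$.

Now drop regularity, and let $v\in\operatorname{int}E$. Choose $\tilde v\in E$ with $v<\tilde v$ and run the procedure from $\tilde v$. The resulting solutions of (4.1) for $k\le p$ also serve for $v$, and $v_i<\tilde v_i\le v_i^*$ outside $I_p$. Lemma 4.2 applies. □

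The obstruction in (2.5) persists if the scaling changes at every step or if only some states are updated. Thus, in a regular problem, a constant scaling converges from every vector from which any such adaptive scheme converges.

Regularity cannot be omitted from the equivalence. Let
$$B=\begin{pmatrix}0&1&0\\0&-1&1\end{pmatrix},\qquad c'=(0\quad0\quad0),$$
with the zero column assigned to state 1. Then $v^*=0$, and the subsolutions are the vectors with $u_2\le0$. So $(0,1)'\in E$. Under any scaling the first component becomes positive at once and never decreases.

**COROLLARY 4.5:** *For rational $B$, $c$ and $v$, membership of $v$ in $C_\cap$ can be decided in polynomial time. If the problem is regular, so can membership in $C_\cup$, and a scaling with $v\in C_s$ can be computed in polynomial time when one exists.*

*Proof:* Finding $v^*$, $Z$ and $N$, testing $v\in L(\hat D)$, and running the procedure take polynomially many linear programs of polynomial size. Theorems 3.5 and 4.4 and Proposition 4.3 give the two tests. Once $\pi$ is known, solve each system (4.1) by linear programming. The constants $\eta,\gamma,\Gamma$ of Lemma 4.2 can then be computed in polynomial time, and we may take $\varepsilon=\gamma^2/(2\Gamma^2)$. □

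We can also settle the other arbitrary choice in [9]. Note that regularity does not depend on it.

**COROLLARY 4.6:** *Suppose that a regular problem converges from $v$ to $v^*$ under some scaling and some assignment of the non-positive columns. Then it does so under some scaling and an assignment that gives all these columns to a single state.*

*Proof:* By Theorem 4.4, $v\in K_\pi$ for some $\pi$. Move every non-positive column to $i_m$. For $k<m$ this only removes inequalities from (4.1). For $k=m$ the first part of (4.1) reads $B'w^m>c$ under either assignment. So $v\in K_\pi$ still holds. □

## 5. SEVERAL STARTING VECTORS

Different starting vectors may require different scalings. The number $m!$ in Theorem 4.4 is best possible.

**PROPOSITION 5.1:** *For each $m\ge2$ there is a regular problem with $m$ states and $m^2$ columns for which $C_\cup$ is not a union of fewer than $m!$ convex sets. It contains $m!$ vectors no two of which lie in the same $C_s$.*

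*Proof:* Put $\tau_r=\binom{m-r}{2}+\frac12$ for $r=1,\dots,m-1$. Give state $i$ the column $e_i$ with $c_j=0$ and the columns $e_i-e/r$ with $c_j=-\tau_r/r$. Then
$$G_i(v)=\max\Big\{0,\ \max_r\frac{e'v-\tau_r}{r}\Big\}-v_i.$$
Here $v^*=0$, and $G(\eta e)<0$ for small $\eta>0$. Thus $C_\cup=E$.

Let $S_q(v)$ be the sum of the $q$ smallest components of $v$. We claim that
$$E=\{v:\ S_{m-r}(v)<\tau_r\ \text{ for } r=1,\dots,m-1\}.$$
Suppose that $u\le v$ is a subsolution with largest component $\beta>0$. Then some $r$ has $\tau_r\le e'u-r\beta\le S_{m-r}(v)$. Conversely, suppose that $S_{m-r}(v)\ge\tau_r$. Let $\beta$ be the $(m-r)$-th smallest component of $v$, which is positive, and put $u_i=\min(v_i,\beta)$. Then $e'u\ge\tau_r+r\beta$, so $u$ is a subsolution with $u\le v$ and $u\not\le0$. This proves the claim.

The $m!$ permutations of $(0,1,\dots,m-1)'$ therefore lie in $E$. For two distinct ones, there is $q\in\{1,\dots,m-1\}$ for which their $q$ smallest components occupy different sets of positions. Their midpoint then has $S_q\ge\binom q2+\frac12$, so it lies outside $E$. No convex subset of $E$ contains both. The last assertion follows because each $C_s$ is convex [9, Proposition 2.5]. □

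**THEOREM 5.2:** *Given a regular rational problem and two rational vectors, it is NP-hard to decide whether some $C_s$ contains both.*

*Proof:* We reduce from Set Splitting, which is NP-complete by a theorem of Lovász [7, problem SP4]. An instance is a family of non-empty subsets $T$ of a finite set $X$. The question is whether $X$ has a partition $X_1,X_2$ such that every $T$ meets both parts.

The states are $0$, the elements of $X$, and two test states $(T,1)$ and $(T,2)$ for each $T$. Every state $i$ has the column $e_i$ with $c_j=0$. Each test state $i=(T,\alpha)$ also has a non-positive column, given by
$$g_j(v)=v_i+\tfrac14f_T(v)-1,\qquad f_T(v)=v_0+\frac1{|T|}\sum_{l\in T}v_l.$$
Then $v^*=0$, and $G(\eta e)<0$ for small $\eta>0$. The starting vectors are:

| | state $0$ | $l\in X$ | $(T,1)$ | $(T,2)$ |
|---|---|---|---|---|
| $v^{(1)}$ | $-1$ | $1$ | $1$ | $0$ |
| $v^{(2)}$ | $1$ | $-1$ | $0$ | $1$ |

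Suppose that $C_s$ contains both. For $l\in X\cup\{0\}$ write $s_l$ for the factor on the only column of $l$. Starting from $v^{(1)}$,
$$f_T(v^t)=\frac1{|T|}\sum_{l\in T}(1-s_l)^t-(1-s_0)^t.$$
If $s_l\le s_0$ for all $l\in T$, this is non-negative for all $t$, and component $(T,1)$ never falls below one. Hence some $l\in T$ has $s_l>s_0$. The same argument from $v^{(2)}$ gives some $l\in T$ with $s_l<s_0$. So $X_1=\{l\in X:s_l>s_0\}$ and its complement split every $T$.

Conversely, let $X_1,X_2$ split every $T$. Let $\pi$ list first $X_1$, then the states $(T,1)$, then $0$, then the states $(T,2)$, and last $X_2$. Put $\eta=1/(3|X|)$, and fix $v=v^{(\alpha)}$ and $k$. Define $w$ to be $\eta$ in the positions before $k$, $\max(v_{i_k},\eta)$ in position $k$, and equal to $v$ in the later positions.

We check that $G_i(w)<0$ for the first $k$ states. Their unit columns have $g_j(w)=-w_i<0$. A test state with $w_i=\eta$ has $g_j(w)\le\eta+\frac12-1<0$ for its other column. The only remaining case is $i_k=(T,\alpha)$, where $w_{i_k}=1$ and we need $f_T(w)<0$.

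- If $\alpha=1$, then $w_0=-1$, every $w_l\le1$, and $w_l=\eta$ on $T\cap X_1\ne\emptyset$. So $f_T(w)<0$.
- If $\alpha=2$, then $w=\eta$ on $X_1\cup\{0\}$ and $w=-1$ on $T\cap X_2\neq\emptyset$. So $f_T(w)\le2\eta-1/|T|<0$.

Adding a small positive multiple of $e$ to $w$ gives a solution of (4.1). Both vectors therefore lie in $K_\pi$. By Lemma 4.2 both lie in $C_{s(\pi,\varepsilon)}$ for small $\varepsilon$. □

## 6. THE IRREDUCIBLE CASE

We finish with the hypothesis of [9, Section 4].

**Assumption B**

No permutation of rows and columns makes $B$ an essentially dynamic Leontief matrix.

We use it only through [9, Lemma 4.1]: if $d\ge0$, $d\ne0$ and $B'd\ge0$, then $d>0$. For regular problems satisfying this assumption, [9, Theorem 4.4] gives $C=R^m$ exactly when $D$ is unbounded. The next result covers the bounded case as well.

**THEOREM 6.1:** *Let the problem be regular, and suppose that Assumption B holds or that $D$ is bounded. Then*
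$$C_\cup=E,\qquad C_\cap=L(D)\cap E,\qquad \operatorname{cl}C_\cap=L(D).$$
*In particular, the closure of $C_\cap$ depends only on the linear program, and not on the assignment of its non-positive columns.*

*Proof:* By Theorems 3.5 and 4.4 it suffices to show that $L(\hat D)=L(D)$. We have $Z=\emptyset$. If $D$ is bounded, no $d\ne0$ has $B'd\ge0$, so $N=M$ and $\hat D=D$. If $D$ is unbounded, it has a recession direction $d\neq0$, and $d\ge0$ because $D$ has a least element. By Assumption B, $d>0$. Hence we may take $N=\emptyset$, and $L(\hat D)=R^m=L(D)$. □

For an example, let
$$B=\begin{pmatrix}1&1&0&-2\\0&-2&1&1\end{pmatrix},\qquad c'=(0\quad-1\quad0\quad-1).$$
Then $v^*=0$, and $D$ is the quadrilateral with vertices $0$, $e_1/2$, $e$ and $e_2/2$. The vector $e$ is a subsolution, and every subsolution with a positive component lies above it. Thus
$$C_\cap=\{v:v\le e,\ v\ne e\},\qquad C_\cup=\{v:v_1<1\text{ or }v_2<1\}.$$

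This example also shows why we required $s_jB_{ij}<1$. With $s=e$, the iteration from $e_1\in C_\cap$ alternates between $e_1$ and $e_2$. Such exceptions occur only on the boundary. Lemma 3.2 and (2.5) remain valid when $s_jB_{ij}=1$ is allowed. Hence admitting these scalings leaves Theorem 4.4 valid, and the intersection of all the $C_s$ still lies between $\operatorname{int}L(\hat D)$ and $L(\hat D)$.
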